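# Limits of Parsimony for Atomic Norm Identification With Finitely Many Residue Phases

Claude

*Autonomous unpublished manuscript*

**Abstract**—The identification method of Yılmaz, Bekiroglu, Lagoa, and Sznaier assigns to each complex pole a damped cosine and a damped sine of unit Hankel nuclear norm. We prove lower bounds for the exact minimizers of its single-run convex program, and of its extension to finitely many equally spaced phases. The bounds apply to every plant having a nonreal pole, interior to the admissible disk, whose residue has none of these phases. For horizon $N$, exact recovery needs at least $N/2-O(1)$ linear measurements. With a random binary input, Gaussian noise, and a valid norm bound of size $O(\sqrt N)$, the squared error is of exact order $(\ln N)/N$ and the model order is at least a multiple of $\ln N$, with probability tending to one. For second-order plants with known Hankel nuclear norm, admitting all phases reduces the first two quantities to $O(1)$ and $O(1/N)$. For a family of lightly damped second-order plants, we compute the limiting atomic norm and show that losing a vanishing fraction of noiseless samples causes a constant relative error.

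**Index Terms**—Atomic norm, Hankel nuclear norm, identification, lower bounds, missing data.

## I. Introduction

A regularizer for parsimonious identification is expected to reward a simple plant in three ways: i) the estimate has low order, ii) few measurements determine it, and iii) noise affects it only through a few degrees of freedom. The method of Yılmaz *et al.* [1] pursues these goals by least squares over an atomic norm ball. To keep all responses real, it charges separately for the real and imaginary parts of each residue. We show that this choice obstructs all three goals, however accurately the convex program is solved.

### A. Previous Work

Atomic norms [2] were brought to identification by Shah *et al.* [3], who penalize the modulus of each residue. They obtain a squared error of order $m^{-1/2}$ from $m$ frequency samples, and ask for faster rates and for lower bounds. Later methods also use the modulus [4], [5], with the sparse recovery guarantees in [5] conditional on restricted eigenvalues. Bias and spurious poles have been reported for such estimators [4], [6]. For undamped sinusoids on a grid, penalizing the modulus was advocated in [7].

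A second line of work studies the dual certificates of sparse decompositions. A certificate must be stationary at each active atom [8], and bounds on its derivatives force atoms of opposite sign to be separated [9]. We borrow both ideas. The resulting resolution limits concern sources that are close together, whereas the failure studied here occurs for a single, isolated pair of poles.

In our setting the certificate is holomorphic in the pole, so all active atoms near a given interior nonreal pole must share one phase. A residue of another phase must then be assembled from poles located elsewhere. We prove that the number of these poles is unbounded, with constants independent of the horizon, and derive the consequences for order, sample complexity, and error. We know of no earlier lower bounds of this kind for the program of [1].

## II. Preliminaries

### A. Notation

The imaginary unit is $j$, and $\mathbb D_\rho=\{|z|\le\rho\}$ with $0<\rho<1$. We put $\rho_1=(1+\rho)/2$ and take $N\ge4$. A real proper transfer function $X(z)=\sum_{k\ge0}x_kz^{-k}$ has truncated response $\mathbf x=(x_0,\dots,x_{N-1})^T$ and Hankel matrix $\mathbf H(X)=[x_{k+l+1}]_{0\le k,l<N}$. The least order of such a function with truncated response $\mathbf x$ is $\operatorname{ord}(\mathbf x)$.

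The Euclidean norm of a vector, or of the coefficients of a polynomial, is $\|\cdot\|$. The nuclear norm is $\|\cdot\|_*$. For a real polynomial $F=\sum_kF_kz^k$, let

$$[F,X]=\sum_kF_kx_{k+1},$$

which is the coefficient of $z^{-1}$ in $FX$. When $\deg F\le N-2$, we also write $[F,\mathbf x]$.

### B. Atoms

Fix an integer $J\ge2$ and let $\mathbb T_J=\{\omega:\omega^{2J}=1\}$. For $|\omega|=1$ and $p\in\mathbb D_\rho$, define

$$a_{\omega,p}(z)=\frac1{2w_\omega(p)}\left(\frac{\omega}{z-p}+\frac{\bar\omega}{z-\bar p}\right),\qquad w_\omega(p)=\big\|[\Re(\omega p^{k+l})]_{0\le k,l<N}\big\|_*,$$

omitting pairs with $w_\omega(p)=0$. The set $\mathcal A$ consists of the constants $\pm1$ and the $a_{\omega,p}$ with $\omega\in\mathbb T_J$. Its atomic norm on $\mathbb R^N$ is $\|\cdot\|_{\mathcal A}$. **The case $J=2$ is the norm of [1].** We take the scaling from its defining property in [1], unit Hankel nuclear norm. Appendix A-A shows that

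$$w_\omega^2=\varphi_a^2-\big(\Im(\omega\varphi)\big)^2,\qquad \varphi_a(p)=\sum_{k<N}|p|^{2k},\quad\varphi(p)=\sum_{k<N}p^{2k}.\tag{1}$$

This agrees with $\alpha_p^1,\alpha_p^2$ in [1, (5), (6)] when the denominator of $\Gamma$ there is read as $1-|p|^4$.

We add all limits of atoms to $\mathcal A$, which leaves the norm unchanged. Every nonconstant atom $a$ is then strictly proper with denominator $(z-p)(z-\bar p)$ for some $p\in\mathbb D_\rho$. It satisfies $\|\mathbf H(a)\|_*=1$, and equals some $a_{\omega,p}$ if $p$ is nonreal. Solving its second-order recurrence gives

$$|a_k|\le2k\rho^{k-2}\max(|a_1|,|a_2|),\qquad k\ge1.\tag{2}$$

Since $|a_1|,|a_2|\le1$, it follows that

$$|x_k|\le C_\rho\,\rho_1^k\,\|\mathbf x\|_{\mathcal A}.\tag{3}$$

By compactness and Carathéodory's theorem, each $\mathbf x$ has a finite *optimal decomposition* $\mathbf x=\sum_it_i\mathbf a_i$, with $t_i>0$ and $\sum_it_i=\|\mathbf x\|_{\mathcal A}$.

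### C. Problem Statement

Given $\mathbf M\in\mathbb R^{m\times N}$, data $\mathbf y$, and $\tau\ge0$, the estimate $\hat{\mathbf g}$ is a solution of

$$\min_{\mathbf x}\ \|\mathbf M\mathbf x-\mathbf y\|^2\quad\text{subject to}\quad\|\mathbf x\|_{\mathcal A}\le\tau.\tag{4}$$

In [1, (7)], $\mathbf M$ is the lower triangular Toeplitz matrix $\mathbf T_u$ of the input. Missing samples correspond to deleted rows.

*Assumption A:* The plant $G$ is real, proper, and rational of order $n$, with poles in $\mathbb D_\rho$. It has a nonreal pole $p$ with $|p|<\rho$ whose residue $R_p$ satisfies $R_p^J\notin\mathbb R$.

For $J=2$, this only excludes residues that are real or purely imaginary. We write $\mathbf g$ for the truncated response of $G$, and $A_G$ for its monic denominator.

*Problem 1:* Under Assumption A, determine how small the order of $\hat{\mathbf g}$, the number of measurements, and the estimation error can be.

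Outside Section VI and its proof, $c$ and $C$ denote positive constants depending only on $G$, $\rho$, and $J$. They may change from line to line, but never depend on $N$ or $\tau$.

## III. Geometry of the Relaxation

### A. Dual Certificates

Call a real polynomial $Q$ of degree at most $N-2$ *feasible* if

$$\Re(\omega Q(z))\le w_\omega(z)\qquad\text{for all }\omega\in\mathbb T_J,\ z\in\mathbb D_\rho.\tag{5}$$

By norm duality, $\|\mathbf x\|_{\mathcal A}=|x_0|+\max_Q[Q,\mathbf x]$ over feasible $Q$. A maximizer attains equality in (5) at every $a_{\omega,z}$ used by an optimal decomposition.

*Lemma 1:* Let $p$ be nonreal with $|p|<\rho$. There is a disk $U$ centered at $p$, depending only on $p,\rho,J$, with the following property. For every $N$ and every feasible $Q$, all pairs $(\omega,z)$ with $z\in U$ that attain equality in (5) have the same $\omega$.

The proof is given in Appendix A-A.

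### B. Faces Near the Plant

A polynomial of moderate degree can annihilate a few atoms. The next result says that it cannot nearly annihilate an optimal decomposition of any vector close to $\mathbf g$.

*Lemma 2:* Let Assumption A hold, and let $\mathbf x=\sum_it_i\mathbf a_i$ be an optimal decomposition. Let $F$ be a real polynomial divisible by $A_G$, with $\|F\|=1$ and $\deg F\le D\le N-3$. Then

$$\|\mathbf x-\mathbf g\|+\sum_it_i\big(|[F,a_i]|+|[zF,a_i]|\big)\ge e^{-CD}.\tag{6}$$

If $F\sum_it_ia_i$ is a polynomial, the sum in (6) can be omitted.

As a result, the norm ball is flat in many directions near $\mathbf g$.

*Lemma 3:* Under Assumption A, there is $C$ with the following property. If $D\ge1$ is an integer, $2D+n+3\le N$, and $\|\mathbf x-\mathbf g\|\le e^{-CD}$, then some $D$-dimensional subspace $W$ satisfies

$$\|\mathbf x+\mathbf v\|_{\mathcal A}\le\|\mathbf x\|_{\mathcal A}\qquad\text{for all }\mathbf v\in W\text{ with }\|\mathbf v\|\le e^{-CD}.$$

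These lemmas are proved in Appendices A-B and A-C.

## IV. Lower Bounds

### A. Model Order

A low-order response could, in principle, have a long optimal decomposition. The following theorem shows that, for almost all data, the estimate is not such a response.

*Theorem 4:* Fix an invertible $\mathbf M\in\mathbb R^{N\times N}$ and $\tau>0$. For Lebesgue-almost every $\mathbf y$, the solution of (4) has these properties.

1) If $\operatorname{ord}(\hat{\mathbf g})<N/2-1$, then the residue of its minimal model at each nonreal pole interior to $\mathbb D_\rho$ is a positive multiple of an element of $\mathbb T_J$.

2) For every $G$ satisfying Assumption A with $2n+3\le N$,

$$\operatorname{ord}(\hat{\mathbf g})\ge\min\left\{\frac N2-1,\ c\ln\frac1{\|\hat{\mathbf g}-\mathbf g\|}-n\right\}.$$

The proof is given in Appendix A-D. In particular, when the noise has a density, an estimate of the correct order almost surely has an error bounded below, independently of $\tau$, the horizon, and the noise level.

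### B. Missing Data

*Theorem 5:* Let Assumption A hold, and let $\mathbf M$ be any matrix with $m\le(N-n-5)/2$ rows. For every $\tau$ and every $\mathbf y$, including $\mathbf y=\mathbf M\mathbf g$, problem (4) has a solution with $\|\hat{\mathbf g}-\mathbf g\|\ge e^{-C(m+1)}$.

*Proof:* Take $C$ from Lemma 3, put $\epsilon=e^{-C(m+1)}$, and let $\mathbf x$ be a solution. We may assume $\|\mathbf x-\mathbf g\|\le\epsilon$. Lemma 3 with $D=m+1$ gives $\mathbf v\in W\cap\ker\mathbf M$ with $\|\mathbf v\|=\epsilon$. Both $\mathbf x\pm\mathbf v$ are solutions, and one of them is at distance at least $\epsilon$ from $\mathbf g$. ∎

Thus no input or sampling pattern makes $\mathbf g$ the unique solution with fewer than $N/2-O(1)$ measurements. Since $N$ measurements suffice, this is asymptotically tight within a factor of two.

### C. Estimation Error

*Assumption B:* The data are $\mathbf y=\mathbf M\mathbf g+\sigma\boldsymbol\eta$, with $\boldsymbol\eta$ standard Gaussian. The columns of $\mathbf M$ have norm at most one. With $K=\lceil5\ln(1/\sigma)/\ln(1/\rho_1)\rceil\le N$, the first $K$ columns form a matrix whose $K$ singular values lie in $[1/2,2]$.

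*Theorem 6:* Let Assumptions A and B hold, with $\sigma\le\sigma_0(G,\rho,J)$. With probability at least $1-C\sigma^c$, simultaneously for all $\tau\in[0,1/\sigma]$, every solution of (4) satisfies

$$\|\hat{\mathbf g}-\mathbf g\|^2\ge c\,\sigma^2\ln(1/\sigma).$$

On the same event, if also $\tau\ge\|\mathbf g\|_{\mathcal A}$, then $\|\hat{\mathbf g}-\mathbf g\|^2\le C\sigma^2\ln(1/\sigma)$.

The proof is given in Appendix A-E. The upper bound uses only exponential decay of the responses. Hence the low order of the plant does not improve the rate, even if $\tau\le1/\sigma$ is tuned with knowledge of both the plant and the noise.

*Corollary 7:* Let Assumption A hold. Apply an input of independent uniform signs, and add independent Gaussian output noise of fixed variance $\nu^2>0$. With probability tending to one as $N\to\infty$, the squared error is at least $c\nu^2(\ln N)/N$ for all $\tau\le\sqrt N/\nu$. For any deterministic $\tau_N\in[\|\mathbf g\|_{\mathcal A},\sqrt N/\nu]$, with probability tending to one,

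$$\|\hat{\mathbf g}-\mathbf g\|^2\le C\nu^2\frac{\ln N}N,\qquad\operatorname{ord}(\hat{\mathbf g})\ge c\ln N.$$

*Proof:* Rescale so that $\mathbf M=\mathbf T_u/\sqrt N$ and $\sigma=\nu/\sqrt N$. The Gram matrix of the first $K=O(\ln N)$ columns has diagonal entries $1-O(K/N)$. Its other entries have mean zero and variance at most $1/N$. Its Frobenius distance from the identity therefore tends to zero in probability. Since $\mathbf T_u$ is invertible, Theorems 4 and 6 apply conditionally on the input. ∎

## V. Atoms With Arbitrary Phase

Let $\mathcal B$ be defined like $\mathcal A$, but with all $|\omega|=1$ admitted. These atoms still have real responses. By (1), selecting the best phase for a sampled nonreal pole amounts to maximizing a linear form over a planar ellipse. The algorithm of [1] can therefore use $\mathcal B$ at the same order of cost per iteration.

*Theorem 8:* Let $G$ be strictly proper of order two, with nonreal poles in $\mathbb D_\rho$. Replace the constraint in (4) by $\|\mathbf x\|_{\mathcal B}\le\|\mathbf H(G)\|_*$.

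1) There is $N_0=N_0(G,\rho)$ such that, for every $N\ge N_0$, the first $N_0$ noiseless impulse response samples give the unique solution $\hat{\mathbf g}=\mathbf g$.

2) Under Assumption B, $E\|\hat{\mathbf g}-\mathbf g\|^2\le C\sigma^2$ for $\sigma\le\sigma_0(G,\rho)$.

The proof, in Appendix A-F, uses the usual nuclear norm certificate; see [10], [11] for its use in Hankel completion. For these plants, the losses in Theorems 5 and 6 are thus caused by the restriction on the phases.

## VI. A Lightly Damped Example

The error in Theorem 5 is exponentially small in $m$. We now exhibit an error of constant relative size. For an integer $\ell\ge3$, set

$$\beta=\frac\pi{2J},\quad\rho=1-\ell^{-2},\quad N\ge\ell^3,\quad G(z)=\frac{z\cos\beta+e^{-1/\ell}\sin\beta}{z^2+e^{-2/\ell}}.$$

Then $g_{k+1}=\Re(\omega_*p^k)$, where $p=je^{-1/\ell}$ and $\omega_*=e^{-j\beta}$. The phase $\omega_*$ lies midway between two admitted phases.

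By (1), $w_\omega(p)\sim\ell/2$ uniformly in $\omega$. The Hankel nuclear norm of $G$ is therefore asymptotic to $\ell/2$. The cheapest decomposition that uses only the true poles has cost asymptotic to $(\ell/2)\sec\beta$.

*Theorem 9:* Fix $J$. Suppose the impulse response is observed without noise, except for the $\ell$ samples with $5\ell<k\le6\ell$. The following statements hold uniformly in $N\ge\ell^3$.

1) As $\ell\to\infty$, $\ (2/\ell)\|\mathbf g\|_{\mathcal A}\to\sec^2(\beta/2)$.

2) There is $c_J>0$ such that, for large $\ell$, every completion of the data with minimum $\mathcal A$-norm has error at least $c_J\|\mathbf g\|$. For every $\tau$, problem (4) has a solution with at least this error.

3) Every completion with $\|\mathbf x\|_{\mathcal B}\le\|\mathbf H(G)\|_*$, in particular every one with minimum $\mathcal B$-norm, has error $o(1)$.

The proof is given in Appendix A-G. For the atoms of [1], the limit in part 1 is $4-2\sqrt2$, against $\sqrt2$ for the true poles. The relaxation thus lowers its cost by about 17% by using other poles.

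## VII. Conclusion and Future Work

With finitely many equally spaced phases, the norm ball has faces of growing dimension near every plant satisfying Assumption A. This forces a linear number of measurements, a diverging model order, and a sharp logarithmic loss in squared error. For second-order plants, admitting all phases removes the losses in measurements and error.

Our results concern exact minimizers and exact order. They do not cover early stopping, subsequent model reduction, or the block norm used in [1] for unknown initial conditions. Whether that block norm has a similar defect is left open.

## Appendix A: Proofs

### A. The Weights and Proof of Lemma 1

Write $\sqrt\omega\,(1,p,\dots,p^{N-1})^T=\boldsymbol\xi+j\boldsymbol\zeta$ with real vectors. The matrix defining $w_\omega$ is $\boldsymbol\xi\boldsymbol\xi^T-\boldsymbol\zeta\boldsymbol\zeta^T$. Its two possibly nonzero eigenvalues have sum $\|\boldsymbol\xi\|^2-\|\boldsymbol\zeta\|^2$ and product $(\boldsymbol\xi^T\boldsymbol\zeta)^2-\|\boldsymbol\xi\|^2\|\boldsymbol\zeta\|^2\le0$. Hence

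$$w_\omega^2=(\|\boldsymbol\xi\|^2+\|\boldsymbol\zeta\|^2)^2-(2\boldsymbol\xi^T\boldsymbol\zeta)^2,$$

which is (1).

Fix a closed disk $U_0$ about $p$ that lies in the interior of $\mathbb D_\rho$ and misses the real axis. On $U_0$,

$$\frac1{1-\rho^2}\ge w_\omega\ge\varphi_a-|\varphi|\ge1+|z|^2-|1+z^2|\ge c.\tag{7}$$

If equality holds in (5) at $z\in U_0$, then $w_\omega-\Re(\omega Q)$ is stationary there. With $\partial$ the Wirtinger derivative, this means $\omega Q'(z)=2\partial w_\omega(z)$. By (1),

$$Q'(z)=V_\omega(z)\doteq L_z\!\left(\frac\omega{w_\omega(z)}\right),\qquad L_z(b)\doteq2\varphi_a\,\partial\varphi_a\,\bar b+j\varphi'\,\Im(b\varphi).$$

The map $L_z$ is real-linear. Termwise comparison gives $|\varphi'|\le2|\partial\varphi_a|$ and $|\partial\varphi_a|\ge|z|$, so

$$|L_z(b)|\ge2|z|(\varphi_a-|\varphi|)|b|\ge c|b|.$$

For distinct $\omega,\omega'\in\mathbb T_J$, we have $|\omega/w_\omega-\omega'/w_{\omega'}|\ge(1-\rho^2)|\omega-\omega'|$. Therefore $|V_\omega-V_{\omega'}|\ge c$ on $U_0$.

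By (7) and convergence of the differentiated series, the $V_\omega$ are Lipschitz on $U_0$, uniformly in $N$. Since $J\ge2$, (5) gives $|Q|\le\sqrt2/(1-\rho^2)$ on $\mathbb D_\rho$. By Cauchy's estimates, $Q'$ is also uniformly Lipschitz on $U_0$. If equality holds at $(\omega,z)$ and $(\omega',z')$, with $\omega\ne\omega'$ and $z,z'\in U_0$, then

$$c\le|V_\omega(z)-V_{\omega'}(z)|\le|Q'(z)-Q'(z')|+|V_{\omega'}(z')-V_{\omega'}(z)|\le C|z-z'|.$$

Any sufficiently small disk $U\subset U_0$ about $p$ has the required property. ∎

### B. Proof of Lemma 2

Shrink $U$ so that it contains no other pole of $G$, and let $s_0$ be its radius. Put $X=\sum_it_ia_i$. By Lemma 1, all residues of $X$ in $U$ lie on one ray $\mathbb R_+\omega$ with $\omega\in\mathbb T_J$. Let $\kappa>0$ be the distance from $R_p$ to the union of these $2J$ rays. The residue theorem gives

$$\oint_{|z-p|=s}|X-G|\,|dz|\ge2\pi\kappa\qquad\text{for almost all }s\in(0,s_0).\tag{8}$$

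We next use an elementary form of Cartan's lemma. Write $F=\lambda\prod_i(z-z_i)$ and $s_i=|z_i-p|$. Expanding the product shows that $|\lambda|\prod_i\max(1,|z_i|)\ge2^{-D}$. On the circle $|z-p|=s<s_0$,

$$|z-z_i|\ge\tfrac12\max(1,|z_i|)\min(1,|s-s_i|),$$

as is seen by treating $|z_i|>2$ and $|z_i|\le2$ separately. Thus $|F|\ge4^{-D}\prod_i\min(1,|s-s_i|)$ on that circle.

Since $\int_{\mathbb R}\ln^+(1/|s-s_i|)\,ds=2$, Markov's inequality shows that the last product is at least $e^{-4D/s_0}$ on a set of radii of measure at least $s_0/2$. Integrating (8) over these radii gives

$$\iint_U|F(X-G)|\ge e^{-CD}.\tag{9}$$

For an upper bound, split $F(X-G)$ into its polynomial and strictly proper parts. The former has at most $D+1$ coefficients, each bounded by $\|\mathbf x-\mathbf g\|$. Because $FG$ is a polynomial, the latter comes only from $FX$. For an atom $a$ with denominator $(z-q)(z-\bar q)$, the strictly proper part of $Fa$ is

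$$\frac{[F,a]\,(z-2\Re q)+[zF,a]}{(z-q)(z-\bar q)}.\tag{10}$$

On $U$, one factor of the denominator has modulus at least $\operatorname{dist}(U,\mathbb R)$. The reciprocal modulus of the other has integral at most $2\pi s_0$. Consequently,

$$\iint_U|F(X-G)|\le C(D+1)\|\mathbf x-\mathbf g\|+C\sum_it_i\big(|[F,a_i]|+|[zF,a_i]|\big).$$

The last term is unnecessary if $FX$ is a polynomial. Comparison with (9) proves both assertions. ∎

### C. Proof of Lemma 3

Fix an optimal decomposition of $\mathbf x$ and define the compact, convex, symmetric set

$$Z=\Big\{\sum_i\theta_it_i\mathbf a_i:\ |\theta_i|\le1,\ \sum_i\theta_it_i=0\Big\}.$$

Every point of $\mathbf x+Z$ has atomic norm at most $\|\mathbf x\|_{\mathcal A}$. Let $C_1$ be the constant of Lemma 2, and put $\epsilon=\frac18e^{-C_1(2D+n)}$. For $C$ large, the hypothesis gives $\|\mathbf x-\mathbf g\|\le4\epsilon$.

We claim that $Z$ has a point at distance at least $\epsilon$ from any given subspace $S$ of dimension less than $D$. Choose $F=A_GF_0$, with $\deg F_0\le2D$ and $\|F\|=1$, such that $[F,\cdot]$ and $[zF,\cdot]$ vanish on $S+\mathbb R\mathbf x$. This is possible because there are at most $2D$ homogeneous conditions on $2D+1$ coefficients.

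By (6), some $\tilde F\in\{F,zF\}$ satisfies $\sum_it_i|[\tilde F,a_i]|\ge2\epsilon$. Let $b_i$ be the sign of $[\tilde F,a_i]$, let $b=\sum_it_ib_i/\sum_it_i$, and take $\theta_i=(b_i-b)/2$. The resulting $\mathbf v\in Z$ has $[\tilde F,\mathbf v]\ge\epsilon$, since $[\tilde F,\mathbf x]=0$. The functional $[\tilde F,\cdot]$ has norm one and vanishes on $S$, which proves the claim.

Now proceed as in QR factorization with column pivoting. For $k=1,\dots,D$, choose $\mathbf v_k\in Z$ at maximal distance $d_k\ge\epsilon$ from the span of its predecessors. Let $\mathbf o_k$ be the corresponding Gram–Schmidt vectors. Then $\mathbf o_k^T\mathbf v_l$ is zero for $l<k$, equals $d_k$ for $l=k$, and has modulus at most $d_k$ for $l>k$. Hence, for $\mathbf v=\sum_l\lambda_l\mathbf v_l$,

$$|\lambda_k|\le\frac{\|\mathbf v\|}\epsilon+\sum_{l>k}|\lambda_l|,\qquad\text{so}\qquad\sum_l|\lambda_l|\le\frac{2^D\|\mathbf v\|}\epsilon.$$

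Thus $Z$ contains the ball of radius $2^{-D}\epsilon$ in $W=\operatorname{span}(\mathbf v_1,\dots,\mathbf v_D)$. ∎

### D. Proof of Theorem 4

The map $\mathbf y\mapsto\hat{\mathbf g}(\mathbf y)$ is Lipschitz, since it is a projection onto a convex set followed by $\mathbf M^{-1}$. Fix $r\ge0$ with $2r\le N-3$.

On the open set where $[x_{k+l+1}]_{0\le k,l<r}$ is invertible, let $A_{\mathbf x}$ be the monic polynomial of degree $r$ with $[z^lA_{\mathbf x},\mathbf x]=0$ for $l<r$. For $r=0$, take $A_{\mathbf x}=1$. Define the smooth functions

$$f_k(\mathbf x)=[z^kA_{\mathbf x}^2,\mathbf x],\qquad k=0,1.$$

Suppose $\operatorname{ord}(\mathbf x)=r$. By Kronecker's theorem the matrix above is invertible, and $A_{\mathbf x}$ is the denominator of a minimal model. Hence $[F,\mathbf x]=0$ for every multiple $F$ of $A_{\mathbf x}$ of degree at most $N-2$. The term obtained by differentiating $A_{\mathbf x}^2$ is of this form, so

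$$f_k(\mathbf x)=0,\qquad\nabla f_k(\mathbf x)^T\mathbf v=[z^kA_{\mathbf x}^2,\mathbf v].\tag{11}$$

A locally Lipschitz function is differentiable with zero gradient at almost every point of its zero set [12, Sec. 3.1]. For almost every $\mathbf y$ with $\operatorname{ord}(\hat{\mathbf g})=r$, both functions $f_k\circ\hat{\mathbf g}$ therefore have zero gradient. Fix such a $\mathbf y$. Let $\hat G$ be a minimal model, with denominator $A$, and let $\hat{\mathbf g}=\sum_it_i\mathbf a_i$ be an optimal decomposition.

Put $\mathbf v_i=\|\hat{\mathbf g}\|_{\mathcal A}\mathbf a_i-\hat{\mathbf g}$. The points $\hat{\mathbf g}+\epsilon\mathbf v_i$ are feasible for small $\epsilon$ of either sign, so the residual is orthogonal to $\mathbf M\mathbf v_i$. The variational inequality for (4) then gives

$$\hat{\mathbf g}(\mathbf y+\epsilon\mathbf M\mathbf v_i)=\hat{\mathbf g}(\mathbf y)+\epsilon\mathbf v_i.$$

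By (11), $[z^kA^2,\mathbf v_i]=0$, and hence $[z^kA^2,a_i]=0$, for $k=0,1$.

Formula (10) now shows that $A^2X$ is a polynomial, where $X=\sum_it_ia_i$. The polynomial $A^2(X-\hat G)$ is $O(z^{2r-N})$ at infinity, so $X=\hat G$. Part 1 follows by applying Lemma 1 at each interior nonreal pole.

For part 2, apply the last assertion of Lemma 2 with $F$ proportional to $A_GA$ and $D=r+n\le N-3$. This gives $\|\hat{\mathbf g}-\mathbf g\|\ge e^{-C(r+n)}$. The exceptional set is a finite union of null sets and does not depend on $G$. ∎

### E. Proof of Theorem 6

Throughout, $\sigma$ is sufficiently small. Consider $\mathbf h=\mathbf x-\mathbf g$ with $\|\mathbf x\|_{\mathcal A}\le1/\sigma$. By (3) and the decay of $G$, we have $|h_k|\le C\rho_1^k/\sigma$. Hence $\sum_{k\ge K}|h_k|\le C\sigma^4$, and

$$\tfrac12\|\mathbf h\|-\sigma^2\le\|\mathbf M\mathbf h\|\le2\|\mathbf h\|+\sigma^2.\tag{12}$$

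Let $\mathbf m_k$ be the columns of $\mathbf M$. The variable $C\sigma^{-1}\sum_{k\ge K}\rho_1^k|\boldsymbol\eta^T\mathbf m_k|$ has mean $O(\sigma^4)$, so it is at most $\sigma^2$ except with probability $O(\sigma^2)$. The projection of $\boldsymbol\eta$ onto the first $K$ columns has norm at most $2\sqrt K$, except with probability $e^{-cK}$. Outside these events, all such $\mathbf h$ satisfy

$$|\boldsymbol\eta^T\mathbf M\mathbf h|\le4\sqrt K\|\mathbf h\|+\sigma^2.\tag{13}$$

As in the general analysis of constrained least squares [13], we use that $\hat{\mathbf h}=\hat{\mathbf g}-\mathbf g$ maximizes

$$\Phi(\mathbf h)=2\sigma\boldsymbol\eta^T\mathbf M\mathbf h-\|\mathbf M\mathbf h\|^2$$

over the feasible errors. If $\mathbf g$ is feasible, then $\Phi(\hat{\mathbf h})\ge0$. Together with (12) and (13), this gives $\|\hat{\mathbf h}\|\le C\sigma\sqrt K$, which is the upper bound.

For the lower bound, let $D=\lfloor c_0\ln(1/\sigma)\rfloor$. Choose $c_0>0$ so small that $2D+n+3\le K$ and the radius $e^{-CD}$ in Lemma 3 is at least $\sqrt\sigma$. Put

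$$\epsilon=\frac{\sigma D}{100\sqrt K}.$$

Let $\mathbf x_1=\mathbf g+\mathbf h_1$ minimize the atomic norm subject to $\|\mathbf h_1\|\le\epsilon$, and call the minimum $\tau_1$. For $\tau<\tau_1$, every feasible point has error greater than $\epsilon$. It remains to treat $\tau_1\le\tau\le1/\sigma$.

Let $W$ be given by Lemma 3 at $\mathbf x_1$. It depends on neither $\tau$ nor $\boldsymbol\eta$. A vector $\mathbf v\in W$ of norm $\sqrt\sigma$ has atomic norm at most $2/\sigma$. The tail estimate above therefore gives $\|\mathbf M\mathbf v\|\ge\|\mathbf v\|/3$, and by homogeneity this holds throughout $W$.

The projection $\boldsymbol\eta_W$ of $\boldsymbol\eta$ onto the $D$-dimensional space $\mathbf MW$ satisfies $D/2\le\|\boldsymbol\eta_W\|^2\le2D$, except with probability $2e^{-cD}$. Choose $\mathbf v\in W$ with $\mathbf M\mathbf v=\sigma\boldsymbol\eta_W$. Then $\|\mathbf v\|\le3\sigma\sqrt{2D}\le\sqrt\sigma$, so $\mathbf x_1+\mathbf v$ is feasible. Using (12) and (13),

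$$\begin{aligned}\Phi(\mathbf h_1+\mathbf v)&=\Phi(\mathbf h_1)+\sigma^2\|\boldsymbol\eta_W\|^2-2\sigma\boldsymbol\eta_W^T\mathbf M\mathbf h_1\\&\ge\tfrac12\sigma^2\|\boldsymbol\eta_W\|^2-2\sigma|\boldsymbol\eta^T\mathbf M\mathbf h_1|-3\|\mathbf M\mathbf h_1\|^2\\&\ge\tfrac14\sigma^2D-8\sigma\sqrt K\epsilon-2\sigma^3-27\epsilon^2\ \ge\ \tfrac17\sigma^2D.\end{aligned}$$

Thus $8\sigma\sqrt K\|\hat{\mathbf h}\|+2\sigma^3\ge\Phi(\hat{\mathbf h})\ge\sigma^2D/7$, which implies $\|\hat{\mathbf h}\|\ge\epsilon$. Finally, $\epsilon^2\ge c\sigma^2\ln(1/\sigma)$. ∎

### F. Proof of Theorem 8

Put $\tau=\|\mathbf H(G)\|_*$. The plant is $\tau$ times an atom of $\mathcal B$, so it is feasible. For any feasible $\mathbf x$, take a decomposition $X=\sum_it_ia_i$ with $t_i>0$ and $\sum_it_i\le\tau$. Let $h$ be the infinite impulse response of $X-G$.

The range of $\mathbf H(G)$ is spanned by the real and imaginary parts of $(1,p,\dots,p^{N-1})^T$. Let $\mathbf P$ project onto its orthogonal complement. Let $\mathbf S$ be obtained from $\mathbf H(G)$ by replacing its nonzero eigenvalues with their signs. Since $p$ is nonreal, unit vectors in this range have $k$th entry at most $C\rho^k$ in modulus. The entries of $\mathbf S$ are therefore absolutely summable, uniformly in $N$.

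The pinching inequality gives $\|\mathbf B\|_*\ge\operatorname{tr}(\mathbf S\mathbf B)+\|\mathbf P\mathbf B\mathbf P\|_*$. Applying it to each atom and summing,

$$\sum_it_i\|\mathbf P\mathbf H(a_i)\mathbf P\|_*\le-\operatorname{tr}\big(\mathbf S\,\mathbf H(X-G)\big)\le C\|h\|_\infty.$$

The coefficient vectors of $A_G$ and $zA_G$ lie in the range of $\mathbf P$. Hence $|[z^lA_G^2,a_i]|\le C\|\mathbf P\mathbf H(a_i)\mathbf P\|_*$ for $l=0,1$. The sequence $l\mapsto[z^lA_G^2,a_i]$ obeys the recurrence of $a_i$, so the estimate (2) yields

$$|[z^lA_G^2,X-G]|\le C\rho_1^l\|h\|_\infty\qquad(l\ge0).$$

This is a forced fourth-order recurrence for $h$, with characteristic roots in $\mathbb D_\rho$. Solving it gives $|h_k|\le C\rho_1^k\|h\|_\infty$. Choose $N_0\ge4$ with $C\rho_1^{N_0}\le1/2$. Then

$$|h_k|\le C\rho_1^k\max_{l<N_0}|h_l|,\tag{14}$$

which proves part 1.

Under Assumption B with small $\sigma$, (14) gives $\|\mathbf M\mathbf h\|\ge\|\mathbf h\|/3$ and $|\boldsymbol\eta^T\mathbf M\mathbf h|\le C\xi\|\mathbf h\|$, where $\xi=\sum_k\rho_1^k|\boldsymbol\eta^T\mathbf m_k|$. From $\Phi(\hat{\mathbf h})\ge0$ we obtain $\|\hat{\mathbf h}\|\le C\sigma\xi$. Since $E\xi^2\le(1-\rho_1)^{-2}$, part 2 follows. ∎

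### G. Proof of Theorem 9

Put $\delta=1/\ell$ and $\gamma=\sec^2(\beta/2)$. Limits are taken as $\ell\to\infty$, along an arbitrary sequence of horizons $N\ge\ell^3$. Constants now depend only on $J$, unless indicated otherwise.

*Step 1: The limiting dual problem.* Let $\mathcal Q$ be the set of functions $q$, holomorphic on $\Re s>0$, such that

$$\Re\big(e^{j\vartheta}q(s)\big)\le1/\Re s\qquad\text{for all odd multiples }\vartheta\text{ of }\beta.$$

Its members satisfy $|q|\le\sqrt2/\Re s$, so $\mathcal Q$ is compact under locally uniform convergence.

On the rays $\arg s=\pm\beta/2$,

$$\Re(s^2q)=|s|^2\,\Re(e^{\pm j\beta}q)\le\frac{|s|}{\cos(\beta/2)}=\gamma\,\Re s.$$

The harmonic function $\Re(s^2q-\gamma s)$ is thus nonpositive on both rays, and is $O(|s|)$ between them. The sector has opening $\beta<\pi$, so the Phragmén–Lindelöf principle gives

$$\Re q(1)\le\gamma.\tag{15}$$

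If equality holds, the strong maximum principle makes $s^2q-\gamma s$ constant. Letting $s\to0$ in the sector shows that $q=\gamma/s$.

For any feasible polynomials $Q_\ell$, set $q_\ell(s)=2\delta\omega_*Q_\ell(je^{-\delta s})$. Since $w_\omega(z)\le1/(1-|z|^2)$ and $(1-\rho)/\delta\to0$, Montel's theorem shows that every subsequence has a further subsequence converging locally uniformly to an element of $\mathcal Q$. Also $2\delta[Q_\ell,\mathbf g]=\Re q_\ell(1)$. By duality and (15),

$$\limsup2\delta\|\mathbf g\|_{\mathcal A}\le\gamma.\tag{16}$$

*Step 2: A cheaper completion.* Fix a smooth real function $\chi$, supported in $(5,6)$, with integral one. Define $v_0=0$ and $v_{k+1}=\Re(\omega_*j^k)\chi(\delta k)$. Then $\mathbf v$ is supported on the missing samples, and $\|\mathbf v\|^2\sim(\ell/2)\int\chi^2$.

By Fourier inversion, $\chi(x)=\int\psi(t)e^{-x(1+jt)}dt$ for a Schwartz function $\psi$. Therefore

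$$2\delta[Q_\ell,\mathbf v]=\Lambda(q_\ell),\qquad\Lambda(q)\doteq\Re\int\psi(t)\,q(1+jt)\,dt.$$

The $q_\ell$ are uniformly bounded on $\Re s=1$. Dominated convergence gives, for fixed $\lambda>0$,

$$\limsup2\delta\|\mathbf g-\lambda\mathbf v\|_{\mathcal A}\le\max_{q\in\mathcal Q}\big(\Re q(1)-\lambda\Lambda(q)\big).$$

The functional $\Lambda$ is continuous and bounded on $\mathcal Q$. From $1/s=\int_0^\infty e^{-xs}dx$ we get $\Lambda(\gamma/s)=\gamma>1$.

On the compact subset where $\Lambda\le1/2$, Step 1 shows that $\Re q(1)$ stays below $\gamma$ by a fixed amount. On the rest of $\mathcal Q$, the maximand is at most $\gamma-\lambda/2$. Hence there are $\lambda,c_1>0$ with

$$\limsup2\delta\|\mathbf g-\lambda\mathbf v\|_{\mathcal A}\le\gamma-3c_1.\tag{17}$$

*Step 3: Nearly optimal certificates.* Fix $0<\epsilon<1/2$ and define

$$\zeta=1+\epsilon\delta+jz,\qquad P(z)=\frac\gamma2\,\bar\omega_*\,(\epsilon\delta)^\epsilon\,\zeta^{-1-\epsilon}.$$

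Let $\tilde Q$ be the Taylor polynomial of degree $N-2$ of $P(z)+\overline{P(\bar z)}$. It has real coefficients. On the closed unit disk,

$$\Re\zeta\ge\epsilon\delta+1-|z|,\qquad|\zeta|\ge\max(\epsilon\delta,|z-j|).$$

Parseval's identity then gives $\|\tilde Q\|\le C\sqrt{\ell/\epsilon}$. The Taylor coefficients of $P$ are $O(\ell/\epsilon)$ and $\rho^{\ell^3}\le e^{-\ell}$. Truncation therefore changes the function and its derivative by $o(1)$, uniformly on $\mathbb D_\rho$.

We claim that $Q=\tilde Q/(1+3\epsilon)$ is feasible for large $\ell$. Write $\theta=\arg\zeta\in(-\pi/2,\pi/2)$. For $\omega\in\mathbb T_J$, we have $\omega\bar\omega_*=e^{j\vartheta}$ with $\vartheta$ an odd multiple of $\beta$. Since $\cos\theta\cos(\vartheta-\theta)\le(1+\cos\beta)/2=1/\gamma$ and $\gamma\pi/2<2$,

$$\Re(\omega P)=\frac\gamma2\left(\frac{\epsilon\delta}{|\zeta|}\right)^{\epsilon}\frac{\cos\theta\,\cos(\vartheta-\theta-\epsilon\theta)}{\Re\zeta}\le\frac{1+2\epsilon}{2(1-|z|)}.$$

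Moreover, $|P|+|P'|=O(\delta^{\epsilon/4})$ wherever $|z-j|\ge\delta^{\epsilon/4}$. There are two cases for $z\in\mathbb D_\rho$.

*Case 1:* $z$ is within $\delta^{\epsilon/4}$ of $j$ or $-j$. By conjugation symmetry, consider only $j$. There $|\varphi|=O(1)$, so

$$w_\omega\ge\varphi_a-|\varphi|\ge\frac{1-o(1)}{2(1-|z|)}.$$

The term $\overline{P(\bar z)}$ is $o(1)$, and (5) follows.

*Case 2:* $z$ is farther from both points, so that $Q(z)=o(1)$. If $\omega\ne\pm j$, then $w_\omega\ge|\Re\omega|\ge c$. If $\omega=\pm j$, then $w_\omega\ge|\Im z|$, while $|\Im Q(z)|=o(1)|\Im z|$. The last estimate is immediate for $|\Im z|\ge1/2$. Otherwise, integrate $Q'=o(1)$ vertically from the real axis. This proves the claim.

Evaluation at $p$ gives

$$2\delta[Q,\mathbf g]\to\gamma_\epsilon\doteq\frac{\gamma\,\epsilon^\epsilon}{(1+\epsilon)^{1+\epsilon}(1+3\epsilon)}.$$

Hence, uniformly in $\mathbf x$,

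$$2\delta\|\mathbf x\|_{\mathcal A}\ge\gamma_\epsilon-o(1)-\frac{C\|\mathbf x-\mathbf g\|}{\sqrt{\epsilon\ell}}.\tag{18}$$

Since $\gamma_\epsilon\to\gamma$ as $\epsilon\to0$, (16) and (18) prove part 1.

*Step 4: The error.* Fix $\epsilon$ with $\gamma_\epsilon>\gamma-c_1$. By (17) and (18), there is $c_2>0$ such that, for large $\ell$,

$$\|\mathbf x-\mathbf g\|\le c_2\sqrt\ell\quad\Longrightarrow\quad\|\mathbf x\|_{\mathcal A}>\|\mathbf g-\lambda\mathbf v\|_{\mathcal A}.$$

The vector $\mathbf g-\lambda\mathbf v$ fits the data. Every minimum-norm completion therefore has error greater than $c_2\sqrt\ell$.

If a solution of (4) has error at most $c_2\sqrt\ell$, then $\mathbf g-\lambda\mathbf v$ is feasible and has zero residual. It is then also a solution, with error $\lambda\|\mathbf v\|\ge c\sqrt\ell$. Since $\|\mathbf g\|^2\le\ell$, part 2 follows.

*Step 5: All phases.* Put $\tau=\|\mathbf H(G)\|_*\le\ell$. Let $X$ be the transfer function of an optimal $\mathcal B$-decomposition of the completion, so that $\|\mathbf H(X)\|_*\le\tau$. Let $\mathbf h=\mathbf x-\mathbf g$, and write $\mathbf H(X-G)=\mathbf B+\mathbf E$. Here $\mathbf B$ contains the errors at the missing samples, and $\mathbf E$ those at indices $k\ge N$. By (2),

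$$\|\mathbf E\|_*\le8\tau N^3\rho^{N-2}=o(1).$$

Each missing sample occurs at least $5\ell$ times in $\mathbf B$. Thus $\|\mathbf B\|_F^2\ge5\ell\|\mathbf h\|^2$, while $\|\mathbf B\|_{\rm op}\le\|\mathbf h\|_1\le\sqrt\ell\|\mathbf h\|$. Since $\|\mathbf B\|_F^2\le\|\mathbf B\|_*\|\mathbf B\|_{\rm op}$, it follows that $\|\mathbf B\|_*\ge5\sqrt\ell\|\mathbf h\|$.

Finally, as in [14], we use Mirsky's inequality $\|\mathbf Y+\mathbf B\|_*\ge\sum_i|s_i(\mathbf Y)-s_i(\mathbf B)|$ for the ordered singular values $s_i$. Because $\mathbf H(G)$ has rank two,

$$\tau+\|\mathbf E\|_*\ge\|\mathbf H(G)+\mathbf B\|_*\ge\tau+\|\mathbf B\|_*-4\|\mathbf B\|_{\rm op}\ge\tau+\sqrt\ell\,\|\mathbf h\|.$$

This proves part 3. ∎
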